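# What Payments Can Buy in Group-Fair Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location on the real line when agents belong to public, weighted, possibly overlapping groups and the goal is to minimize the maximum group effect. Guo and Zhou (2026) analyzed this objective without money. We ask how much of the loss remains when a mechanism may charge payments, which add to an agent's distance cost.

For one facility, with a group's effect measured by its total distance, the best strategyproof ratio valid for all group structures is exactly $3/2$. Deterministic mechanisms without payments cannot beat $2$. Our lower bound allows randomization and arbitrary transfers. The matching mechanism is deterministic and needs little money: the weighted payments of a group of size $s\ge2$ are $O(1/\sqrt s)$ times the optimum.

For two facilities, payments remove the dependence on the weights and on the number of agents. We obtain a tight deterministic ratio of $2$ when effects are measured by maximum distance, and a randomized, universally strategyproof $4$-approximation when they are measured by total distance.

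## 1 Introduction

Facility location games are a standard model of mechanism design without money. For the two classical single-facility objectives on a line, truthfulness costs nothing once payments are available. The median already minimizes the social cost truthfully, and suitable payments make the optimum for the maximum cost truthful as well (Procaccia and Tennenholtz, 2013).

Group fairness combines these objectives. Following Marsh and Schilling (1994), one adds up the distances within each group and then minimizes the largest group effect. Guo and Zhou (2026) allow weighted and overlapping groups, and show that their BALANCED mechanism attains the best deterministic ratio without money, namely $2$. Their lower bound comes from singleton groups, a case in which payments would remove the loss altogether. This suggests a question.

> *Is the loss in group equity caused by the absence of money, or by truthfulness itself?*

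A small example shows what is new about groups. Put three members of one group at $-1$ and three members of another at $1$, with equal weights. The optimal location is $0$. Now move one member of the second group to $-5$. Her group becomes the worse off, and it is helped by moving the facility toward its two other members. The optimum becomes $1$. She has crossed from the right of the facility to its left, and the facility has moved to the right. No payment scheme can support this behavior.

We show that exactly half of the single-facility loss is due to truthfulness: payments lower the ratio from $2$ to $3/2$ and no further. One might worry that the charges create an inequity of their own. For large groups, however, the ratio approaches $3/2$ even when the charges are counted in the group effects. We then turn to two facilities, where payments replace ratios that grow with the weights or the population by small constants.

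### 1.1 Related Work

Chan et al. (2021) survey mechanism design for facility location. Zhou et al. (2022) studied the maximum total and maximum average group costs (mtgc and magc). They gave a deterministic $3$-approximation, a deterministic lower bound of $2$, and a randomized $2$-approximation for magc. Aziz et al. (2025) and Li et al. (2025) obtained tight $2$-approximations in extensions of that model, and Guo and Zhou (2026) did so for weighted, overlapping groups. Zhou et al. also proved a randomized lower bound of $3/2$ without money. It uses two singleton groups, so it does not survive the introduction of payments.

For two facilities, Lu et al. (2010) designed mechanisms that place one facility at a fixed or random agent, including a randomized $4$-approximation for the social cost. We borrow this first step. Starting from the heaviest point goes back to the weighted center heuristic of Dyer and Frieze (1985). Fotakis and Tzamos (2014) showed that deterministic mechanisms without money have linear social-cost ratio for two facilities, and that anonymous ones have unbounded ratio for three or more. When one of two facilities is prelocated, Qin et al. (2026) obtain a tight deterministic ratio of $2$ for the unweighted maximum cost without money.

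Our single-facility payment charges an agent the distance by which her report moves the facility. Procaccia and Tennenholtz (2013) record this payment for the unweighted maximum cost. We also use two standard tools, weak monotonicity (Bikhchandani et al., 2006) and weighted VCG mechanisms (Nisan and Ronen, 2001). Nisan and Ronen showed that another min-max objective, the makespan, cannot be optimized truthfully even with money. We know of no earlier study of payments for group-fair facility location.

**Roadmap.** Section 2 gives the model and summarizes the results. Section 3 treats one facility, and Section 4 treats two or more.

## 2 Model and Contributions

### 2.1 Facility Location Games with Payments

There are $n\ge2$ agents with private locations $x=(x_1,\dots,x_n)\in\mathbb R^n$. The groups $G_1,\dots,G_m$ cover the agents and may overlap. The groups and their weights $w_j>0$ are public, and a mechanism may depend on them. An outcome $Y$ consists of $k$ points, and $c(Y,x_i)=\min_{y\in Y}|y-x_i|$. We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, coordinatewise for vectors.

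A mechanism selects an outcome $f(x)$ and charges each agent $i$ a payment $p_i(x)$.

**Definition 1 (Strategyproofness).** A mechanism is *strategyproof* if, for all $x$, $i$ and $x_i'$,
$$c(f(x),x_i)+p_i(x)\le c(f(x_i',x_{-i}),x_i)+p_i(x_i',x_{-i}).$$
A randomized mechanism is *strategyproof in expectation* if both sides have finite expectations and these satisfy the inequality. It is *universally strategyproof* if it is a lottery, independent of the reports, over deterministic strategyproof mechanisms.

Our mechanisms use nonnegative payments. Our lower bounds allow either sign.

### 2.2 Maximum Group Effect

The maximum group effect is $\operatorname{mge}(x,Y)=\max_jE_j(Y)$. As in Guo and Zhou (2026), there are two versions:

- **Weighted total group cost (wTGC):** $E_j(Y)=w_j\sum_{i\in G_j}c(Y,x_i)$. The weights $w_j=1$ and $w_j=1/|G_j|$ give mtgc and magc.
- **Weighted maximum group cost (wMGC):** $E_j(Y)=w_j\max_{i\in G_j}c(Y,x_i)$. Here $\operatorname{mge}(x,Y)=\max_i\omega_i\,c(Y,x_i)$, where $\omega_i=\max_{j:\,i\in G_j}w_j$.

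In both cases mge is a *monotone norm* of the vector of distances, meaning a norm with $\|u\|\le\|v\|$ whenever $0\le u\le v$. Let $\mathrm{OPT}=\min_Y\operatorname{mge}(x,Y)$.

**Definition 2 (Approximation Ratio).** A mechanism has ratio $\rho$ if $\mathbb E[\operatorname{mge}(x,f(x))]\le\rho\cdot\mathrm{OPT}$ on every profile. Payments are not part of the objective unless we say so.

### 2.3 Our Contribution

**A Tight Ratio with Small Payments.** For one facility and wTGC, the LEVER mechanism is deterministic and has ratio $3/2$. No smaller constant is possible, even with randomization and two disjoint groups of equal size and weight. The bound is therefore tight for mtgc and magc as well. If every group has at least $s\ge2$ members, the ratio is $3/2+O(1/\sqrt s)$ with the payments included.

**Constant Ratios for Two Facilities.** The ANCHOR mechanism places one facility at a designated agent. For every monotone norm, it is within a factor $2$ of the best outcome containing that location. Suitable choices of the agent give the two-facility constants in Table 1.

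| Setting | Objective | Without payments | With payments: upper bound | With payments: lower bound |
|---|---|---|---|---|
| $k=1$ | wTGC | $2$ | $\mathbf{3/2}$ | $\mathbf{3/2}$ (also randomized) |
| | wMGC | $2$ | $1$ | $1$ |
| $k=2$ | wTGC | $1+(n-2)W$ | $\mathbf 4$ (randomized); $m$ | $\mathbf 2$ |
| | wMGC | $1+W$ | $\mathbf 2$ | $\mathbf 2$ |
| $k\ge3$ | wTGC | $\infty$ (anonymous) | $m$ | $\mathbf 2$ |
| | wMGC | $\infty$ (anonymous) | $n$ | $\mathbf 2$ |

*Table 1: Worst-case ratios, for deterministic mechanisms unless marked. Here $W=\max_jw_j/\min_jw_j$. The third column is from Guo and Zhou (2026). Bold entries are our main results, and the other upper bounds follow from known payment schemes.*

## 3 Single-Facility Mechanism Design

Both mechanisms in this section have the property that an agent can only pull the facility toward her report. Such rules are easy to price.

**Lemma 3.1.** *Suppose that, for every agent $i$, $f(x)$ always lies between $x_i$ and a point $f_{-i}$ that does not depend on $x_i$. Then the payments $p_i=|f(x)-f_{-i}|$ make $f$ strategyproof.*

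*Proof.* A report that leads to location $y$ costs the agent $|x_i-y|+|y-f_{-i}|\ge|x_i-f_{-i}|$. The truthful report attains equality. ∎

### 3.1 Weighted Total Group Cost

BALANCED compares weighted numbers of agents on the two sides of a location. One could compare total distances instead, but for a single group this gives the mean, whose ratio also tends to $2$. We compare the product of the two quantities.

> **Mechanism 1: LEVER**
>
> **Input:** reports $x$, groups and weights.
>
> 1. Let $L_j(y)$ and $R_j(y)$ count the members of $G_j$ with $x_i\le y$ and $x_i>y$, respectively. Let $D_j^L(y)=\sum_{i\in G_j}(y-x_i)^+$ and $D_j^R(y)=\sum_{i\in G_j}(x_i-y)^+$.
> 2. Define the scores $P^L(y)=\max_j w_j^2L_j(y)D_j^L(y)$ and $P^R(y)=\max_j w_j^2R_j(y)D_j^R(y)$.
> 3. Set $f(x)=\min\{y:P^L(y)\ge P^R(y)\}$.
> 4. Define $P^L_{-i}$, $P^R_{-i}$ and $f_{-i}$ in the same way, with agent $i$ deleted from all groups and the weights unchanged.
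>
> **Output:** location $f(x)$ and payments $p_i=|f(x)-f_{-i}|$.

Both scores are right-continuous. The score $P^L$ is zero up to the leftmost report and strictly increasing afterward. The score $P^R$ is strictly decreasing up to the rightmost report and zero from there on. Hence the minimum exists for any nonempty set of agents, with $P^L<P^R$ to its left and $P^L>P^R$ to its right.

The convention for agents located exactly at $y$ affects only finitely many values of $y$, so the rule commutes with reflection of the line. Between consecutive reports each score is a maximum of $m$ affine functions, so the rule can be computed in polynomial time.

**Theorem 3.2.** *For one facility and wTGC, LEVER is strategyproof and has ratio $3/2$. If every group has at most $s$ members, where $s\ge3$, it has ratio $\frac32-\frac1{2s-2}$.*

*Proof.* **Strategyproofness.** For $y<\min\{x_i,f_{-i}\}$ we have
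$$P^L(y)=P^L_{-i}(y)<P^R_{-i}(y)\le P^R(y).$$
For $y=\max\{x_i,f_{-i}\}$ we have
$$P^L(y)\ge P^L_{-i}(y)\ge P^R_{-i}(y)=P^R(y).$$
Thus $f(x)$ lies between $x_i$ and $f_{-i}$, and Lemma 3.1 applies.

**Approximation Ratio.** Let $y=f(x)$ and $M=\operatorname{mge}(x,y)$. By reflection, assume that $y+d$ is optimal for some $d\ge0$. Let group $j$ attain $M$, and let group $b$ attain $P^L(y)$. All counts and distance sums below are evaluated at $y$.

Moving the facility to $y+d$ saves an agent with $x_i>y$ at most $\min\{d,x_i-y\}$, and costs every other agent $d$. Therefore
$$M-\mathrm{OPT}\le E_j(y)-E_j(y+d)\le w_j\big(\min\{R_jd,\,D_j^R\}-L_jd\big).\tag{1}$$
Since $P^R(y)\le P^L(y)$, the inequality of arithmetic and geometric means gives
$$w_j\sqrt{R_jd\cdot D_j^R}\le w_b\sqrt{L_bd\cdot D_b^L}\le\frac{w_b(L_bd+D_b^L)}2\le\frac{E_b(y+d)}2\le\frac{\mathrm{OPT}}2.\tag{2}$$
The minimum in (1) is at most the geometric mean of its two terms. Hence $M\le\frac32\mathrm{OPT}$.

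Now suppose that $|G_j|\le s$.

**Case 1: $L_j\ge1$.** Then $R_j\le s-1$, so $L_jd\ge\min\{R_jd,D_j^R\}/(s-1)$. By (1) and (2), $M-\mathrm{OPT}\le\frac{s-2}{s-1}\cdot\frac{\mathrm{OPT}}2$, as claimed.

**Case 2: $L_j=0$.** Then $M=w_jD_j^R$ and $M-\mathrm{OPT}\le w_jR_jd$. By (2), $M(M-\mathrm{OPT})\le\mathrm{OPT}^2/4$. Thus $M\le\frac{1+\sqrt2}2\mathrm{OPT}$, and $\frac{1+\sqrt2}2<\frac54\le\frac32-\frac1{2s-2}$. ∎

We next bound the payments. The bound for a group depends only on its own size, whatever the weights and overlaps.

**Theorem 3.3.** *Under LEVER, every group $G_j$ with $s=|G_j|\ge2$ satisfies*
$$w_j\sum_{i\in G_j}p_i\le\frac{9}{\sqrt s-1}\,\mathrm{OPT}.$$
*Its effect including payments, $w_j\sum_{i\in G_j}\big(|x_i-f(x)|+p_i\big)$, is therefore at most $\big(\frac32+\frac9{\sqrt s-1}\big)\mathrm{OPT}$.*

*Proof.* Let $y=f(x)$, $M=\operatorname{mge}(x,y)\le\frac32\mathrm{OPT}$, and $I=\{i\in G_j:f_{-i}>y\}$. By reflection, it suffices to prove half of the stated bound for the agents in $I$.

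Let group $b$ attain $P^L(y)$. Write $L=L_b(y)$, $D=D_b^L(y)$ and $S=P^L(y)=w_b^2LD$. Each $i\in I$ has $x_i\le y$ and $f_{-i}=y+p_i$. Consequently,
$$P^L_{-i}(t)<P^R_{-i}(t)\le P^R(y)\le S\qquad\text{for }y\le t<y+p_i.\tag{3}$$
Taking $t=y$ shows that deleting $i$ lowers the score of group $b$, so $i\in G_b$. Hence $|I|\le\min\{L,s\}$.

**Case 1: $L\le\sqrt s+1$.** Deleting an agent does not raise the optimum. By Theorem 3.2, applied with and without $i$, the members of $G_j\setminus\{i\}$ have weighted total distance at most $\frac32\mathrm{OPT}$ from each of $y$ and $y+p_i$. The triangle inequality gives $w_j(s-1)p_i\le3\,\mathrm{OPT}$. Summing over $I$,
$$w_j\sum_{i\in I}p_i\le\frac{3(\sqrt s+1)}{s-1}\mathrm{OPT}=\frac{3\,\mathrm{OPT}}{\sqrt s-1}.$$

**Case 2: $L>\sqrt s+1$.** Fix $i\in I$ and put $d_i=y-x_i$. We bound $p_i$ in two ways.

First, consider the other $L-1$ members of $G_b$ at or to the left of $y$. Letting $t\uparrow y+p_i$ in (3) gives $(L-1)\big(D-d_i+(L-1)p_i\big)\le LD$. Equivalently,
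$$p_i\le\frac{d_i}{L-1}+A,\qquad\text{where }A=\frac D{(L-1)^2}.$$

Second, project the members of $G_j\setminus\{i\}$ onto $[y,y+p_i]$. Let $U$ and $V$ be the total distances of the projections from $y$ and from $y+p_i$, so that $U+V=(s-1)p_i$. We have $R_j(y)\ge U/p_i$ and $D_j^R(y)\ge U$, whence $w_j^2U^2/p_i\le P^R(y)\le S$. Likewise, at least $V/p_i$ of these agents lie strictly to the left of $y+p_i$, at total distance at least $V$ from it. Letting $t\uparrow y+p_i$ in (3) gives $w_j^2V^2/p_i\le S$. Adding the bounds on $U$ and $V$ yields $w_j(s-1)p_i\le2\sqrt{Sp_i}$, that is,
$$p_i\le B,\qquad\text{where }B=\frac{4S}{w_j^2(s-1)^2}.$$

Since $\min\{A,B\}\le\sqrt{AB}$ and $w_bD\le M$, the two bounds imply
$$w_jp_i\le\frac{w_jd_i}{L-1}+\frac{2M\sqrt L}{(L-1)(s-1)}.$$
We sum over $I$, using $w_j\sum_{i\in I}d_i\le M$, $|I|\le\sqrt{Ls}$ and $L-1>\sqrt s$:
$$w_j\sum_{i\in I}p_i\le\frac M{L-1}+\frac L{L-1}\cdot\frac{2M\sqrt s}{s-1}\le\frac M{\sqrt s}+\frac{2M}{\sqrt s-1}\le\frac{9\,\mathrm{OPT}}{2(\sqrt s-1)}.\qquad∎$$

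Large groups alone do not help a deterministic mechanism without payments. Put two disjoint groups of size $s$ and weight $1$ at $0$ and $1$. The output $y$ differs from one of these points, say from $0$. Move the agents at $1$ to $y$ one at a time. Strategyproofness keeps the facility at $y$, so the final objective is $s|y|$ while the optimum is $s|y|/2$.

Thus a vanishing amount of money lowers the ratio from $2$ to $3/2$. We now show that unlimited money does no better.

**Theorem 3.4.** *Consider one facility, wTGC, and two disjoint groups of equal weight and size $s\ge2$. Every mechanism with payments that is strategyproof in expectation has ratio at least $\frac32-\frac1s$.*

*Proof.* Normalize the weights to $1$. For $\alpha<\beta$, let $\pi_{\alpha,\beta}$ be the projection onto $[\alpha,\beta]$, and note that
$$|y-\alpha|-|y-\beta|=2\pi_{\alpha,\beta}(y)-\alpha-\beta.$$
Let $Y_\alpha$ and $Y_\beta$ be the outputs when one agent reports $\alpha$ and $\beta$, with the other reports fixed. Adding her two incentive constraints cancels the payments and leaves
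$$\mathbb E\,\pi_{\alpha,\beta}(Y_\alpha)\le\mathbb E\,\pi_{\alpha,\beta}(Y_\beta).\tag{4}$$

Place $G_1$ at $-1$ and $G_2$ at $1$, and let $Y$ be the output. Assume $\mathbb E\,\pi_{-1,1}(Y)\le0$, since the other case is its mirror image. Move one member of $G_2$ to $\alpha=1-2s$. Let $Y'$ be the new output and $Z=\pi_{\alpha,1}(Y')$. By (4),
$$\mathbb EZ\le\mathbb E\,\pi_{\alpha,1}(Y)\le\mathbb E\,\pi_{-1,1}(Y)\le0.$$
All agents lie in $[\alpha,1]$, so in the new profile
$$E_2(Y')\ge E_2(Z)=(s-1)(1-Z)+(Z-\alpha)=3s-2-(s-2)Z.$$
The expected objective is thus at least $3s-2$. The location $1$ gives both groups effect $2s$. ∎

**Corollary 3.5.** *For one facility with payments, the best ratio valid for all group structures is exactly $3/2$ for each of wTGC, mtgc and magc, with or without randomization. For groups of size at most $s$, where $s\ge3$, the best ratio lies between $\frac32-\frac1s$ and $\frac32-\frac1{2s-2}$.*

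### 3.2 Weighted Maximum Group Cost

The obstruction in Theorem 3.4 comes from adding distances within a group. For wMGC, the known result for the unweighted maximum cost extends directly.

**Proposition 3.6.** *For one facility and wMGC, the optimal location is strategyproof with payments.*

*Proof.* The objective is the larger of $\max_i\omega_i(y-x_i)^+$ and $\max_i\omega_i(x_i-y)^+$. It is minimized at the unique point where these continuous monotone functions meet. Use them as $P^L$ and $P^R$ in the strategyproofness part of Theorem 3.2. ∎

## 4 Multi-Facility Mechanism Design

With two facilities, Lemma 3.1 is no longer enough, because an agent may move a facility that she does not use. We fix one facility at a designated agent and locate the other by a new balance condition. Each agent's pull toward the fixed facility is capped, and it reaches the cap by the time she starts to use the second facility. This allows inward moves to be free of charge. Agents pay only for pulling outward and for changing sides.

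> **Mechanism 2: ANCHOR**
>
> **Input:** reports $x$, a monotone norm $\|\cdot\|$, and an agent $a$ chosen independently of the reports. Use coordinates in which $x_a=0$.
>
> 1. For $y\ge0$, define the vectors $\mathrm{in}(y)$ and $\mathrm{out}(y)$ by
> $$\mathrm{in}_h(y)=\min\{2x_h,y\}\cdot\mathbf 1[0<x_h\le y],\qquad \mathrm{out}_h(y)=(2x_h-y)\cdot\mathbf 1[x_h>y].$$
> 2. Let $r(x)=\min\{y\ge0:\|\mathrm{in}(y)\|\ge\|\mathrm{out}(y)\|\}$.
>
> **Output:** $\{0,r(x)\}$ if $\|x^+\|\ge\|x^-\|$, and $\{0,-r(-x)\}$ otherwise. Agent $a$ pays nothing, and the others pay according to (7) below.

Both vectors are right-continuous in $y$. The first is nondecreasing, and the second is nonincreasing and eventually zero. Hence $r=r(x)$ exists, and
$$\|\mathrm{out}(r)\|\le\|\mathrm{in}(r)\|,\qquad\|\mathrm{in}(r-)\|\le\|\mathrm{out}(r-)\|\ \text{ if }r>0.\tag{5}$$
The left limits are given by the same formulas, with agents located at $r$ counted in $\mathrm{out}$ instead of $\mathrm{in}$.

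**Theorem 4.1.** *For every monotone norm, ANCHOR is strategyproof with nonnegative payments. The norm of its distance vector is at most twice that of any two-facility outcome containing $x_a$.*

*Proof.* **Strategyproofness.** Agent $a$ has total cost zero and cannot gain. Fix an agent $i\ne a$ and the other reports.

We first price the right-hand candidate, written $r(t)$ when $i$ reports $t$. Put $r_0=r(0)$, so that $r(t)=r_0$ for all $t\le0$. Let $r_1$ be the value obtained in Step 2 when her entries are replaced by $\mathrm{in}_i(y)=y$ and $\mathrm{out}_i(y)=0$. Then $r_1\le r_0$, and neither depends on $t$. For $t>0$ the following hold.

- (a) $r(t)\ge r_1$, because $\mathrm{in}_i(y)\le y$ and $\mathrm{out}_i(y)\ge0$.
- (b) $r(t)$ lies between $t$ and $r_0$, because she contributes only to $\mathrm{out}$ when $y<t$ and only to $\mathrm{in}$ when $y\ge t$.
- (c) If $t\ge r_1/2$, then $r(t)\le\max\{t,r_1\}$, because at $y=\max\{t,r_1\}$ her entries are exactly $y$ and $0$.

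Let $q_R(t)=(r(t)-r_0)^+$, which is the distance from $r(t)$ to $[r_1,r_0]$. Let $u_R(t)$ be the distance from $t$ to $\{0\}\cup[r_1,r_0]$. By the triangle inequality,
$$c(\{0,r(t')\},t)+q_R(t')\ge u_R(t)\qquad\text{for all }t,t'.\tag{6}$$
Equality holds when $t'=t$:

- If $t\le r_1/2$, then $q_R(t)=0$ and $u_R(t)=|t|$.
- If $r_1/2<t\le r_0$, then (a)–(c) give $r(t)=\max\{t,r_1\}$, and both sides equal $(r_1-t)^+$.
- If $t>r_0$, then (b) shows that both sides equal $t-r_0$.

Define $q_L$ and $u_L$ symmetrically for the left-hand candidate, and let $\Delta=u_L-u_R$. Both $u_L$ and $u_R$ are $1$-Lipschitz, with $u_L(t)=t$ for $t\ge0$ and $u_R(t)=-t$ for $t\le0$. Therefore $\Delta$ is nondecreasing.

The quantity $\|x^+\|-\|x^-\|$ is continuous and nondecreasing in $t$, and it is unbounded in both directions. So the right-hand candidate is selected exactly when $t\ge\theta$, for some $\theta$ that depends only on the other reports. Charge
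$$p_i(t)=\begin{cases}q_R(t)+\Delta(\theta)^+,&t\ge\theta,\\ q_L(t)+\Delta(\theta)^-,&t<\theta.\end{cases}\tag{7}$$
By (6), any report costs an agent located at $t$ at least the smaller of $u_L(t)+\Delta(\theta)^-$ and $u_R(t)+\Delta(\theta)^+$. The first minus the second equals $\Delta(t)-\Delta(\theta)$, which is nonnegative for $t\ge\theta$ and nonpositive for $t<\theta$. Hence the truthful report attains the smaller value.

**Approximation Ratio.** By reflection, assume that $\|x^+\|\ge\|x^-\|$ and that the output is $\{0,r\}$. Let $v$ be its distance vector, and let $e$ be that of an outcome $\{0,z\}$ with $z\ne r$. If $z\le0$, then $e\ge x^+$, so $\|v\|\le\|x^+\|+\|x^-\|\le2\|e\|$.

For $z>0$, put $g=(v-e)^+$ and $\delta=|z-r|$. It suffices to show that $\|g\|\le\|e\|$. Note that $g_h\le\delta$, and that $g_h>0$ only if $x_h$ is strictly closer to $z$ than to both $0$ and $r$.

**Case 1: $z>r$.** Let $\lambda=1+z/\delta$. If $g_h>0$, then $x_h>r$ and $g_h\le2x_h-r-z$, so
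$$\lambda g_h\le g_h+z\le\mathrm{out}_h(r).$$
If $0<x_h\le r$, then $e_h\ge\min\{x_h,\delta\}$. Since $\lambda\ge2$ and $\lambda\delta\ge r$, this gives $\mathrm{in}_h(r)\le\lambda e_h$. By (5),
$$\lambda\|g\|\le\|\mathrm{out}(r)\|\le\|\mathrm{in}(r)\|\le\lambda\|e\|.$$

**Case 2: $0<z<r$.** Let $\lambda=\max\{2,1+z/\delta\}$. If $g_h>0$, then $0<x_h<r$ and $g_h\le\min\{\delta,z,2x_h-z\}$, so
$$\lambda g_h\le g_h+z\le\min\{2x_h,r\}=\mathrm{in}_h(r-).$$
If $x_h\ge r$, then $e_h=(x_h-r)+\delta$. Since $\lambda\ge2$ and $\lambda\delta\ge r$, this gives $\mathrm{out}_h(r-)=2(x_h-r)+r\le\lambda e_h$. By (5),
$$\lambda\|g\|\le\|\mathrm{in}(r-)\|\le\|\mathrm{out}(r-)\|\le\lambda\|e\|.\qquad∎$$

### 4.1 Weighted Total Group Cost

From now on, ANCHOR is run with the norm that defines the objective. It remains to choose the agent $a$.

**Theorem 4.2.** *For two facilities and wTGC, draw $a$ uniformly from a group $G_j$ that maximizes $w_j|G_j|$. Then ANCHOR is universally strategyproof and has ratio $4$.*

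*Proof.* The draw does not depend on the reports, so Theorem 4.1 gives universal strategyproofness. Let $Y^*$ be optimal. Moving its facility nearest to $x_a$ onto $x_a$ raises every distance by at most $c(Y^*,x_a)$. It therefore raises the objective by at most $w_j|G_j|\,c(Y^*,x_a)$, whose expectation is $E_j(Y^*)\le\mathrm{OPT}$. The best outcome containing $x_a$ thus has expected objective at most $2\,\mathrm{OPT}$, and Theorem 4.1 completes the proof. ∎

For deterministic mechanisms and for larger $k$, we record what the standard VCG construction gives.

**Proposition 4.3.** *For every $k$, there are deterministic strategyproof mechanisms with payments that have ratio $m$ for wTGC and ratio $n$ for wMGC.*

*Proof.* Fix positive numbers $\lambda_i$, and let $f(x)$ minimize $\sum_i\lambda_ic(Y,x_i)$. With $C_{-i}(Y)=\sum_{h\ne i}\lambda_hc(Y,x_h)$, charge $p_i=\big(C_{-i}(f(x))-\min_YC_{-i}(Y)\big)/\lambda_i$. Each agent's total cost is an increasing affine function of the minimized sum, so truthful reporting is optimal.

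For wTGC, take $\lambda_i=\sum_{j:\,i\in G_j}w_j$. The sum is then $\sum_jE_j$, which lies between $\operatorname{mge}$ and $m\cdot\operatorname{mge}$. For wMGC, take $\lambda_i=\omega_i$. The sum then lies between $\operatorname{mge}$ and $n\cdot\operatorname{mge}$. ∎

### 4.2 Weighted Maximum Group Cost

For wMGC the anchor can be chosen deterministically, and the choice costs no additional factor.

**Theorem 4.4.** *For two facilities and wMGC, let $a$ maximize $\omega_a$, with ties broken by index. Then ANCHOR is deterministic, strategyproof, and has ratio $2$.*

*Proof.* Strategyproofness follows from Theorem 4.1. Assign each agent to the nearest facility of an optimal outcome, breaking ties to the left. This splits the agents into two clusters, each consecutive on the line. Let $C_0$ be the cluster of $a$, and let $C_1$ be the other cluster, with facility $z$. If $h$ and $i$ share a cluster and $\omega_h\ge\omega_i$, then
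$$|x_i-x_h|\le\frac{\mathrm{OPT}}{\omega_i}+\frac{\mathrm{OPT}}{\omega_h}\le\frac{2\,\mathrm{OPT}}{\omega_i}.\tag{8}$$
Comparing with $a$ shows that every $h\in C_0$ has $\omega_h|x_h|\le2\,\mathrm{OPT}$. An agent with $\omega_h|x_h|>2\,\mathrm{OPT}$ therefore belongs to $C_1$ and satisfies $|x_h-z|<|x_h|$, so her location has the sign of $z$.

By reflection, assume that $\|x^+\|\ge\|x^-\|$ and that the output is $\{0,r\}$. Suppose that some agent $i$ has $|x_i|>2\delta$ and $|x_i-r|>2\delta$, where $\delta=\mathrm{OPT}/\omega_i$. Then $i\in C_1$ and $\|x^+\|>2\,\mathrm{OPT}$. It follows that $z>0$, and hence $x_i>0$.

**Case 1: $x_i>r$.** By (5), some agent $h$ with $0<x_h\le r$ satisfies
$$\omega_h\min\{2x_h,r\}\ge\omega_i(2x_i-r).$$
Since $2x_i-r>r$, we have $\omega_h>\omega_i$. If $h\in C_1$, then (8) gives $x_i-r\le x_i-x_h\le2\delta$. If $h\in C_0$, then $2\omega_i(x_i-r)\le2\omega_hx_h\le4\,\mathrm{OPT}$. Both contradict $x_i-r>2\delta$.

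**Case 2: $x_i<r$.** By (5), some agent $h$ with $x_h\ge r$ satisfies
$$\omega_h(2x_h-r)\ge\omega_i\min\{2x_i,r\}>\omega_i(x_i+2\delta).$$
As $x_a<x_i<x_h$ and $i\in C_1$, we have $h\in C_1$. As $x_h-x_i>2\delta$, inequality (8) forces $\omega_h<\omega_i$. Moreover, $z\le x_i+\delta$ and $r>x_i+2\delta$ imply $2z-r<x_i$. Thus
$$\omega_h(2x_h-r)=2\omega_h(x_h-z)+\omega_h(2z-r)<2\,\mathrm{OPT}+\omega_ix_i=\omega_i(x_i+2\delta),$$
a contradiction. ∎

The matching lower bound holds for both objectives and every $k\ge2$.

**Theorem 4.5.** *Let $k\ge2$ and $1\le\rho<2$. For each of wTGC and wMGC, there is a structure with two disjoint groups on which no deterministic strategyproof mechanism with payments has ratio $\rho$. For wTGC, the groups have equal size and weight.*

*Proof.* Let $Q=\{0,-20,\dots,-20(k-2)\}$, a set of $k-1$ points. Choose an integer $T$ with $\varepsilon:=3/T<2-\rho$. The groups are as follows.

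- For wMGC, one group is $\{1,2\}$ and has weight $1$. The other has weight $T$ and one agent at each point of $Q$.
- For wTGC, group $j\in\{1,2\}$ has weight $1$ and consists of agent $j$ together with $T$ agents at each point of $Q$.

In both cases,
$$\operatorname{mge}(x,Y)\ge\max\Big\{c(Y,x_1),\ c(Y,x_2),\ T\max_{q\in Q}c(Y,q)\Big\},$$
with equality when $Q\subseteq Y$. Put $x_2=4$ and $x_1=t\in[0,4]$. Then $\mathrm{OPT}\le\min\{t,(4-t)/2\}\le4/3$.

Suppose that a strategyproof mechanism has ratio $\rho$, and let $Y_t$ be its outcome. Its objective is below $3$, so each point of $Q$ has its own facility within distance $\varepsilon<1$. These facilities are more than $3$ away from agent $2$, who must therefore use the remaining facility $y_t$. Thus $|y_t-4|\le\rho(4-t)/2$, and in particular $y_t>t$ whenever $t<4$.

Let $t_0=(2\rho+\varepsilon)/(1+\rho/2)$. The choice of $T$ gives $t_0<2$. For $t\in(t_0,4)$, agent $1$ has distance at most $\rho(4-t)/2<t-\varepsilon$, so she also uses $y_t$.

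Let $u(t)$ be her truthful distance plus payment. Strategyproofness gives
$$u(t')\le u(t)+c(Y_t,t')-c(Y_t,t).$$
Hence $u$ is $1$-Lipschitz. Also $u(t+\eta)\le u(t)-\eta$ for $t\in(t_0,4)$ and all small $\eta>0$. So $u'=-1$ almost everywhere on $(t_0,4)$, and $u(t_0)=u(4)+4-t_0$.

At $t=0$ and $t=4$ the optimum is zero, so $Y_0=Y_4=Q\cup\{4\}$. Reports with the same outcome must carry the same payment, and therefore $u(0)=u(4)$. We obtain $4-t_0=u(t_0)-u(0)\le t_0$, contradicting $t_0<2$. ∎

**Corollary 4.6.** *With payments, the best deterministic worst-case ratio is exactly $2$ for wMGC with two facilities. It is also exactly $2$ for wTGC with two groups and any $k\ge2$.*

## 5 Conclusion and Discussion

Unlike the social cost and the maximum cost, the weighted total group cost cannot always be optimized truthfully with payments. For one facility the unavoidable factor is exactly $3/2$, and for large groups it is reached with payments that are negligible next to the optimum. For two facilities, payments give constant ratios regardless of the weights, deterministically for wMGC and with one random draw for wTGC.

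Our incentive guarantees concern individual deviations, and we make no claim about coalitions. We also leave two gaps. For wTGC with two facilities and $m\ge3$ groups, the best deterministic ratio lies between $2$ and $m$, and we do not know whether it is bounded by a constant. For $k\ge3$, we do not know whether either objective admits a deterministic ratio that depends only on $k$.
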